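# One-Sided Pivoting Rules and the Stalling of the Steepest-Edge Simplex Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cycling in the simplex method can be prevented by restricting only the exiting variable or, as Magnanti and Orlin showed, only the entering variable. We ask whether such one-sided rules can also prevent long sequences of degenerate pivots. Our main result is that no exiting rule does so for steepest-edge pricing. We construct linear programs with $n$ variables and encoding length polynomial in $n$ on which the exact steepest-edge method, in any $\ell_p$ norm and from a given basis, makes $n^{\Omega(\log n)}$ consecutive pivots at a nonoptimal vertex, however ties are broken. The bound also holds for the dual steepest-edge method. We then give programs with $m$ constraints, and one fixed way of breaking ratio-test ties, for which every entering rule needs $2^{\Omega(m^{1/3})}$ pivots to leave a nonoptimal vertex.

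---

A simplex pivot involves two decisions, and control of either one is enough to ensure termination. The perturbation methods of Charnes [1952] and Wolfe [1963] accept any entering variable with a negative reduced cost and prescribe the exiting variable. Magnanti and Orlin [1988] use a parametric objective to prescribe the entering variable, and accept any exiting variable that ties in the ratio test. They make no claim about the efficiency of their rules.

A finite method may still *stall*, that is, make a very long sequence of pivots at one vertex (Cunningham [1979]). When both decisions are controlled, stalling is avoidable. Given an improving feasible direction, Kukharenko and Sanità [2023] leave a nonoptimal vertex after a linear number of pivots. Black, Kafer and Sanità [2026] obtain linear stalls for a modified steepest-edge method on 0/1 polytopes. Their procedure also restricts both decisions.

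The customary remedies for degeneracy, however, leave the pricing rule alone and act only through the ratio test or the right-hand side. Steepest edge is among the most successful pricing rules in practice (Forrest and Goldfarb [1992]). Can some exiting rule, however elaborate, keep its stalls polynomially short? In this note we show that none can (Theorem 1). The exiting rule may use randomization, memory and unlimited computation. We also answer the corresponding question for rules of the Magnanti–Orlin type: an entering rule that must tolerate arbitrary tie-breaking cannot guarantee even a quasi-polynomial stall at a nonoptimal vertex (Theorem 2).

Earlier lower bounds address different questions. Goldfarb and Sit [1979] give exponentially long steepest-edge paths of nondegenerate pivots, and Black [2024] extends this to other norms. Along such paths the ratio test dictates the exiting variable. Black and Xue [2026] give polytopes on which all parametric paths between two given vertices are long. The closest work is that of Hall and McKinnon [2004], who make steepest edge cycle under a particular tie-breaking rule. We borrow their device of adding a nonbinding constraint in order to alter edge lengths.

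## Covering Systems and Exchanges

Let $V$ be a finite set. For $S\subseteq V$, let $\chi_S$ be its incidence vector and let $y(S)=\sum_{i\in S}y_i$. A *covering system* on $V$ is a finite indexed family of inequalities

$$y(S_a)\ge h_a,\qquad \emptyset\ne S_a\subseteq V,$$

called its *members*. It includes distinguished members $y_i\ge 0$, $i\in V$, called the *bounds*. One inequality may occur under several indices.

A *basis* $B$ is a set of $|V|$ members with linearly independent incidence vectors. Let $y^B$ be the point at which they are all tight. For a member $a$, define $\alpha_j$ ($j\in B$) and $v_a$ by

$$\chi_{S_a}=\sum_{j\in B}\alpha_j\chi_{S_j},\qquad v_a=h_a-y^B(S_a)=h_a-\sum_{j\in B}\alpha_jh_j. \tag{1}$$

We call $a$ *violated* if $v_a>0$. An *exchange* adds a violated member $a$ to $B$ and removes any $j\in B$ with $\alpha_j>0$. It is *forced* if there is only one such $j$. A *run* is a sequence of exchanges starting from the basis of bounds. It is *complete* if its last basis has no violated member.

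**REMARK 1.** After a forced exchange, the inequalities of the new basis imply the discarded one. Hence no member enters twice in a run made up of forced exchanges. A long run must therefore offer real choices of $j$, and our task is to make it long for all of them.

## A Weighted Covering System

Fix $k\ge2$ and put $K=2k^3k!$. We give each member $a$ a *weight* $\omega_a$, which is a polynomial in an indeterminate $M$. For $|V|\le k$, the system $\mathcal C(V,N)$ consists of the bounds, which have level 0 and weight 0, and the following members at each level $t=1,\dots,N$.

| Type | Inequality | Range | Weight |
|---|---|---|---|
| (a) | $y_i\ge K^t$ | $i\in V$ | $M^{2t-1}$ |
| (b) | $y(S)\ge \lvert S\rvert^2K^t$ | $S\subseteq V,\ \lvert S\rvert\ge2$ | $M^{2t}$ |
| (c) | $y_i\ge0$ | $i\in V$, only if $t\ge2$ | $M^{2t-2}-M^{2t-1}$ |

For a basis $B$, let $w^B$ be the vector of polynomials satisfying $w^B(S_j)=\omega_j$ for all $j\in B$. The *residual* of a member $a$ is

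$$\delta_a=\omega_a-w^B(S_a)=\omega_a-\sum_{j\in B}\alpha_j\omega_j .$$

It has no constant term. If it is nonzero, let $\lambda_a$ be its leading coefficient. We assign degree $-\infty$ to the zero polynomial. An exchange that adds $a$ is *steep* if

(i) $\delta_a$ has the least degree among the residuals of violated members, and

(ii) if $\delta_a\ne0$, then $a$ maximizes $v_a/|\lambda_a|$ among violated members whose residuals have that degree.

A run is steep if all its exchanges are. The next section shows that steepest-edge pricing produces steep runs.

The system is designed so that the first step into a new level undoes the work done on all but two coordinates. The members of type (c) keep the large weight of that step from spreading to the other coordinates, so the work must then be repeated from the beginning.

**PROPOSITION 1.** If $|V|=r\le k$ and $t\ge1$, every complete steep run of $\mathcal C(V,t)$ has at least

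$$f(r,t)=\sum_{i=1}^{\lfloor r/2\rfloor}\binom{t-1}{i}$$

exchanges.

**PROOF.** We use induction on $t$. There is nothing to prove if $t=1$ or $r\le1$. Consider a complete steep run of $\mathcal C(V,t+1)$ with $t\ge1$ and $r\ge2$. We identify three consecutive stages.

*Stage 1.* While the basis contains only members of level at most $t$, the entries of $w^B$ have degree at most $2t$. Members of level at most $t$ then have residuals of degree at most $2t$, and members of level $t+1$ have residuals of larger degree. By (i), the run begins with a complete steep run of $\mathcal C(V,t)$. This takes at least $f(r,t)$ exchanges.

At the end of this stage, $y(S)\ge|S|^2K^t$ for every $S\subseteq V$. Thus the basis contains only level $t$ members of types (a) and (b). Their sets are nested, by the usual uncrossing argument (Edmonds [1970]). Indeed, if neither of $S,S'$ contains the other, then

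$$y(S)+y(S')=y(S\cup S')+y(S\cap S')\ge\big(|S\cup S'|^2+|S\cap S'|^2\big)K^t>\big(|S|^2+|S'|^2\big)K^t,$$

so they are not both tight. We may therefore number the elements of $V$ so that the sets in the basis are $[q]=\{1,\dots,q\}$ for $q=1,\dots,r$. Then $y_q=(2q-1)K^t$.

*Stage 2.* The violated members are now those of level $t+1$ and types (a) and (b). The former have residuals of degree $2t+1$ with leading coefficient 1. The latter have residuals of degree $2t+2$. Since $y_1$ is the unique smallest coordinate, conditions (i) and (ii) select $y_1\ge K^{t+1}$. This member must replace $y_1\ge K^t$. Afterwards

$$w_1=M^{2t+1},\qquad w_2=M^{2t}-M^{2t+1},\qquad w_3=\dots=w_r=0. \tag{2}$$

Comparing (2) with the table, we find that the members with zero residual are exactly:

- the member $y_1\ge K^{t+1}$;
- the type (c) member $y_2\ge0$ of level $t+1$, which we call $Z_2$;
- the bounds $y_q\ge0$ for $q\ge3$, which we call $Z_q$;
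- the level $t$ members of type (b) with $S\supseteq\{1,2\}$.

An exchange that adds one of these leaves $w$ unchanged.

We claim that $Z_2,\dots,Z_r$ now enter in this order, and that $Z_q$ replaces $[q]$. Suppose the basis consists of $y_1\ge K^{t+1}$, the members $Z_p$ with $2\le p<q$, and the level $t$ members for $[q],\dots,[r]$. Then

$$y_1=K^{t+1},\quad y_p=0\ \ (1<p<q),\quad y_q=q^2K^t-K^{t+1}<0,\quad y_p=(2p-1)K^t\ \ (p>q).$$

Let $S\supseteq\{1,2\}$. If $q\notin S$, then $y(S)\ge K^{t+1}\ge|S|^2K^t$. If $q\in S$ and $S$ has $s$ elements larger than $q$, then $y(S)\ge(q+s)^2K^t\ge|S|^2K^t$. Hence $Z_q$ is the only violated member with zero residual, and it enters by (i). Since $\chi_{\{q\}}=\chi_{[q]}-\sum_{p<q}\chi_{\{p\}}$, only $[q]$ can leave. This proves the claim. Stage 2 has $r$ exchanges.

*Stage 3.* Put $V'=\{3,\dots,r\}$. The basis now consists of $y_1\ge K^{t+1}$, $Z_2$ and the bounds on $V'$. Consider, more generally, any basis made up of those first two members and a basis of $\mathcal C(V',t)$.

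A member of $\mathcal C(V',t)$ has coefficient $\alpha_j=0$ on the first two members. Its other coefficients, its violation and its residual are the same as in the system $\mathcal C(V',t)$ alone. In particular, its residual has degree at most $2t$.

We show that every other member is satisfied or has a residual of degree at least $2t+1$. This is clear for type (b) at level $t+1$. For the rest, compare coefficients of $M^{2t+1}$:

- In $w^B(S)$ the coefficient is $1$ if $S\cap\{1,2\}=\{1\}$, is $-1$ if $S\cap\{1,2\}=\{2\}$, and is 0 otherwise.
- In the weight it is $1$ for type (a) at level $t+1$, is $-1$ for type (c) at level $t+1$, and is 0 at all lower levels.

Apart from the first two members of the basis, these agree only for members of level at most $t$ whose set $S$ contains neither or both of $1$ and $2$. Those containing neither belong to $\mathcal C(V',t)$. Suppose $S$ contains both. By Cramer's rule, $y(S\cap V')$ is a combination of at most $k$ right-hand sides, each at most $k^2K^t$, with coefficients of absolute value at most $k!$. Therefore

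$$y(S)\ge K^{t+1}-k^3k!\,K^t\ge k^2K^t,$$

and the member is satisfied.

By (i), the run thus continues with a complete steep run of $\mathcal C(V',t)$, which is empty if $r=2$. This takes at least $f(r-2,t)$ exchanges.

The three stages have at least $f(r,t)+r+f(r-2,t)$ exchanges in all. Pascal's identity gives $f(r,t+1)=f(r,t)+1+f(r-2,t)$, which completes the induction. ∎

## An Application to the Steepest-Edge Rule

Let $|V|=k\ge2$ and $N\ge2$. We now give $M$ a numerical value:

$$L=(k+1)!\,k^2K^N,\qquad M=4L^3 .$$

Introduce a variable $x_a$ for each member of $\mathcal C(V,N)$, and two more variables $x_0$ and $x_*$. For $b\in[0,1]^k$, consider

$$\begin{aligned}
\text{minimize}\quad & -\textstyle\sum_a h_ax_a\\
\text{subject to}\quad & \textstyle\sum_a x_a\chi_{S_a}-x_*\chi_V=b, &&\qquad P(b)\\
& x_0+\textstyle\sum_a\omega_ax_a+M^{2N+1}x_*=kM^{2N}+1,\\
& x\ge0 .
\end{aligned}$$

This program has $k+1$ equations and $n=N(2^k+k-1)+2$ variables. Apart from $b$, its data are integers with $O(N^2k\log k)$ bits each. The columns of the bounds and of $x_0$ form an identity matrix, which we take as the initial feasible basis.

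Suppose the basic variables are $x_0$ and those of a basis $B$ of $\mathcal C(V,N)$. By (1), the reduced cost of a nonbasic $x_a$ is $-v_a$. Its edge vector has component $1$ at $a$, components $-\alpha_j$ at $j\in B$, and component $-\delta_a$ at $x_0$. The same formulas apply to $x_*$ if we assign it the vector $-\chi_V$, the value $h_*=0$ and the weight $M^{2N+1}$.

Steepest-edge pricing maximizes $v_a/\eta_a$ over the variables with $v_a>0$, where $\eta_a>0$ is the length of the edge vector. All that we use about this length is

$$|\delta_a|\le\eta_a\le|\delta_a|+1+\sum_{j\in B}|\alpha_j| . \tag{3}$$

Every $\ell_p$ norm, $1\le p\le\infty$, satisfies (3).

**PROPOSITION 2.** Suppose that $B$ and $x_0$ form a feasible basis of $P(b)$, that some member of $\mathcal C(V,N)$ is violated, and that the lengths satisfy (3). Then every steepest-edge pivot keeps $x_0$ basic and performs a steep exchange on $B$.

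**PROOF.** Let $D$ be the absolute determinant of the incidence matrix of $B$. The numbers $D$ and $D\alpha_j$ are integers of absolute value at most $k!$. Consequently, for each candidate $a$, including $*$:

- $Dv_a$ is an integer between 1 and $L$;
- the polynomial $D\delta_a$ has integer coefficients whose absolute values sum to at most $2(k+1)!$;
- $D(1+\sum_j|\alpha_j|)\le(k+1)!$.

If $\delta_a$ is the zero polynomial, then (3) gives $v_a/\eta_a\ge1/L$. Otherwise let $e\ge1$ be its degree. Since $3(k+1)!\le L$, condition (3) gives

$$\big|\,D\eta_a-D|\lambda_a|M^e\,\big|\le LM^{e-1}.$$

As $D|\lambda_a|\ge1$, it follows that

$$\frac{v_a}{\eta_a}=\frac{v_a}{|\lambda_a|}\cdot\frac{M^{-e}}{1+\varepsilon_a},\qquad |\varepsilon_a|\le\frac LM=\frac1{4L^2}.$$

The number $v_a/|\lambda_a|$ is a quotient of two integers between 1 and $L$. Hence $v_a/\eta_a$ lies between $M^{-e}/(2L)$ and $2LM^{-e}$. Since $M>4L^2$, a residual of smaller degree, including the zero residual, always gives a steeper edge. This proves (i).

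Two unequal quotients of this kind differ by a factor of at least $1+1/L^2$. The terms $1+\varepsilon_a$ differ by a factor of at most $1+3/(4L^2)$. This proves (ii).

The residual of $*$ has degree $2N+1$, and those of all members have degree at most $2N$. So $x_*$ does not enter. Every feasible solution with $x_*=0$ has $\sum_ax_a\le k$ and hence $x_0\ge1$. So $x_0$ does not exit. The exiting variable is therefore some $x_j$ with $j\in B$ and $\alpha_j>0$. ∎

We can now state the main result.

**THEOREM 1.** Apply the simplex method to $P(0)$ from the initial basis, with exact steepest-edge pricing in any $\ell_p$ norm, or with any lengths satisfying (3). The initial vertex is not optimal. However ties are broken, the method makes at least

$$\binom{N-1}{\lfloor k/2\rfloor}$$

consecutive degenerate pivots there. For $N=2^k$, this number is $n^{(1/8-o(1))\log_2n}$.

**PROOF.** Let $a$ be the member $y(V)\ge k^2K$. Increasing $x_a$ and $x_*$ by the same small amount, and adjusting $x_0$, preserves feasibility and lowers the cost. Thus the initial vertex is not optimal.

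By Proposition 2, the pivots form a steep run for as long as some member is violated. By Proposition 1, this lasts for at least $f(k,N)\ge\binom{N-1}{\lfloor k/2\rfloor}$ pivots. Throughout them $x_*=0$, which forces every $x_a$ to be zero, so the vertex does not change.

For $N=2^k$ we have $\log_2n=2k+o(1)$. The base 2 logarithm of the binomial coefficient is $k^2/2-O(k\log k)$. ∎

**REMARK 2.** Neither the reduced costs nor the edge vectors depend on $b$. The same number of pivots is therefore needed to reach an optimal basis of $P(b)$ for every $b\in[0,1]^k$. This remains true if $b$ is replaced before each pivot by any vector in $[0,1]^k$ for which the current basis is feasible. Thus random or adaptive perturbation of the degenerate rows does not help.

**REMARK 3.** With a different entering rule, one degenerate pivot suffices to leave the initial vertex of $P(0)$: enter the variable $x_a$ used in the proof, and then enter $x_*$.

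Theorem 1 has limits. The bound is superpolynomial but not exponential in $n$, and we do not know whether an exponential bound holds. The data have polynomial length but vary enormously in magnitude. The theorem does not cover perturbation of the costs, or approximate lengths that violate (3).

## An Application to Entering Rules

Exchanges also describe the simplex method with the two decisions reversed. Given a covering system on $k$ coordinates, consider

$$\text{maximize } z\quad\text{subject to}\quad s_a=y(S_a)-h_az\ge0\ \text{ for all members } a,\qquad 0\le z\le1. \tag{Q}$$

Its optimal value is 1. We start at the origin with $y$ and $z$ nonbasic, so $z$ must enter first.

Suppose that $z$ increases along the chosen edge and that the slacks of a basis $B$ stay at zero. For the first pivot, $B$ is the basis of bounds. Along the edge $y=zy^B$, so $s_a=-v_az$. If there are violated members, then exactly their slacks tie in the ratio test, with ratio zero. Once such an $s_a$ exits, (1) gives the new objective row

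$$z=\frac1{v_a}\Big(\sum_{j\in B}\alpha_js_j-s_a\Big).$$

The variables eligible to enter are the $s_j$ with $\alpha_j>0$. Entering $s_j$ selects the edge belonging to the basis $B+a-j$.

Thus the degenerate pivots of (Q) trace a run in which the exiting rule chooses the violated member and the entering rule chooses the member to discard. We use the first of these choices to drive a binary counter.

**THEOREM 2.** For all $k\ge2$ and $N\ge1$ there is a program (Q) with $k+1$ nonnegative variables, $m\le Nk(k+1)/2$ other constraints and integer coefficients of $O(N)$ bits, together with an exiting rule that depends only on the current basis and entering variable, such that every entering rule makes at least

$$\sum_{i=1}^k\binom Ni$$

degenerate pivots before leaving the origin. For $N=k$, this number is $2^k-1=2^{\Omega(m^{1/3})}$.

**PROOF.** Take the bounds and the members

$$y_i\ge3^t\quad(1\le t\le N),\qquad\qquad y_i+y_j\ge2\cdot3^t+1\quad(i<j,\ 1\le t<N).$$

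Call a basis *simple* if each of its members involves one coordinate. In a simple basis, coordinate $i$ has level $t$ if its member is $y_i\ge3^t$, and level 0 if its member is the bound. The *value* of the basis is the sum of $2^{t-1}$ over the coordinates of positive level $t$. The exiting rule can carry out two operations on simple bases.

*Raise.* If coordinate $i$ has level $t<N$, choose $y_i\ge3^{t+1}$. The exchange is forced, and the level increases by one.

*Carry.* If $i$ and $j$ have the same level $t$, with $1\le t<N$, choose $y_i+y_j\ge2\cdot3^t+1$. The entering rule discards the member of one of the two coordinates, say that of $j$. Now choose $y_i\ge3^{t+1}$. This must replace $y_i\ge3^t$, and it makes $y_j=1-3^t<0$. Finally choose $y_j\ge0$, which must replace the two-coordinate member. The levels have become $t+1$ and 0, so the value is unchanged.

At a simple basis, the rule carries if two positive levels coincide. Otherwise it raises a coordinate of lowest level. Remaining choices are made by index, and the rule is arbitrary wherever these instructions do not apply. Each step of a carry can be recognized from the basis, so no memory is needed.

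Let $\mathcal N$ be the set of integers in $[0,2^N)$ with at most $k$ ones in binary. A simple basis with distinct positive levels has a value $\nu\in\mathcal N$. Suppose $\nu$ is not the largest element of $\mathcal N$.

- If $\nu$ has fewer than $k$ ones, its successor in $\mathcal N$ is $\nu+1$. Some coordinate has level 0, and raising it adds 1.
- If $\nu$ has $k$ ones and $t$ is the lowest level, its successor is $\nu+2^{t-1}$, since every integer strictly between them has more than $k$ ones. Raising that coordinate adds $2^{t-1}$.

In both cases the successor is less than $2^N$. Hence the raise and all ensuing carries take place at levels below $N$. Each carry reduces the number of positive levels, so these levels become distinct again.

The run therefore passes through every value in $\mathcal N$, starting from 0, whatever the entering rule does. It has at least $|\mathcal N|-1$ exchanges. ∎

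**REMARK 4.** If ties are instead broken by a fixed perturbation of the right-hand side, some entering sequence of quasi-polynomial length exists, by the bound on monotone paths in Kalai [1997]. Theorem 2 shows that this bound has no counterpart for arbitrary tie-breaking.

**REMARK 5.** The rules of Magnanti and Orlin [1988, Proposition 1] strictly decrease a parameter that is determined by the edge direction. They therefore never repeat a direction, and make at most $\binom{m+k+1}{k}$ pivots on a program with $k+1$ nonnegative variables and $m$ other inequalities. For fixed $k$, Theorem 2 gives the matching lower bound $\Omega(m^k)$. In each fixed dimension, their rules thus have the best worst-case stall under arbitrary tie-breaking, up to a constant factor.

## Dual Pivot Rules

Both theorems transfer to the dual simplex method. Write a primal program as $\min\{cx:Ax=g,\ x\ge0\}$, and let $x^0$ be its initial basic solution. Let the rows of $G$ be a basis of the null space of $A$, and consider

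$$\text{minimize } x^0s\quad\text{subject to}\quad Gs=Gc,\quad s\ge0. \tag{D}$$

The bases of (D) are the complements of the primal bases. At corresponding bases:

- the basic solution of (D) is the vector of primal reduced costs;
- the reduced costs of (D) form the primal basic solution;
- the tableau row of a basic variable $s_a$ is the primal edge vector of $x_a$.

Dual simplex pivots on (D) are therefore exactly primal simplex pivots, with the words "entering" and "exiting" interchanged.

The dual steepest-edge rule chooses a negative $s_a$ that maximizes $|s_a|/\eta_a$. Here $\eta_a$ is the Euclidean length either of the tableau row or, in the commonly used version, of the corresponding row $\rho_a$ of the basis inverse (Forrest and Goldfarb [1992]).

**COROLLARY.** (i) There are programs with $n$ variables, encoding length polynomial in $n$, and a dual feasible initial basis on which both versions of the exact dual steepest-edge method make $n^{\Omega(\log n)}$ consecutive dual degenerate pivots, however ties in the dual ratio test are broken.

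(ii) There are programs with $n$ variables, a dual feasible initial basis, and a fixed way of breaking ties in the dual ratio test, for which every dual simplex exiting rule makes $2^{\Omega(n^{1/3})}$ pivots before the objective changes from its initial, nonoptimal value.

**PROOF.** For (i), form (D) from $P(0)$ with $N=2^k$. The coordinate $x_0$ does not vanish identically on the null space of $A$. We may therefore choose $G$ to contain an identity matrix in a set of columns that includes this coordinate. Its entries have polynomial length by Cramer's rule.

Since $\rho_aG$ is the edge vector of $x_a$, the row $\rho_a$ is the restriction of that vector to those columns. In particular, it has $-\delta_a$ as a component. Both versions of $\eta_a$ thus satisfy (3), and Theorem 1 applies.

For (ii), put the program of Theorem 2 with $N=k$ in standard form, and form (D). ∎
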